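# Stochastic approximations and typical solutions: an exact step size condition for boundedness and for avoiding repellers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $h_k$ be deterministic step sizes, square summable but not summable, with partial sums $\tau_k$. Consider stochastic approximations, with additive Gaussian noise, of smooth vector fields that are bounded together with their derivatives. The condition that $\sum h_k^2e^{2\lambda\tau_k}<\infty$ for all $\lambda$ is shown to be necessary and sufficient for each of the following to hold for every such field: global asymptotic stability of an equilibrium implies almost sure boundedness; repellers of zero volume are almost surely avoided; the Morse sets reached with positive probability are exactly those whose basins have positive volume; the iterates are asymptotic to a solution whose initial point has a law equivalent to Lebesgue measure. The condition holds if $kh_k\to0$ and fails for $h_k=c/k$. The counterexamples are seven-dimensional and depend on the step sizes. For $h_k=k^{-a}$ with $1/2<a<3/4$, a repelling equilibrium of an explicit planar polynomial field attracts the iterates with positive probability.

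*Keywords:* Stochastic approximation, differential inclusions, almost sure boundedness, Morse decompositions, repellers, shadowing.

## 1. INTRODUCTION

This paper determines the step sizes for which a stochastic approximation is guaranteed to behave, in the long run, like a typical solution of its mean dynamics. The starting point is Teel et al. (2025). There, the iterates are shown to be bounded if a suitable Lyapunov function with a Lipschitz gradient dominates the variance. Bounded iterates are then shown to converge to every Morse decomposition of the global attractor, which recovers the chain recurrence theorem of Benaïm et al. (2005). Two questions remain. When does stability of the dynamics alone give boundedness? And which Morse sets are actually reached?

Both questions are governed by one number $\lambda^*\in[0,\infty]$, computed from the step sizes. Take smooth fields, bounded together with their derivatives, and additive Gaussian noise. If $\lambda^*=\infty$, the iterates are asymptotic to a true solution, and the initial point of that solution has a law equivalent to Lebesgue measure. Stability then gives boundedness, and a compact set attracts the iterates with positive probability exactly when its basin has positive volume, as in the notion of attractor due to Milnor (1985). The dynamics on the set may be arbitrary.

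If $\lambda^*<\infty$, these conclusions fail. There is a field with a globally asymptotically stable equilibrium whose iterates diverge with positive probability. There is another whose iterates converge with positive probability to a repeller of zero volume. No monotonicity or regularity of the step sizes is assumed, and all the standard choices $ck^{-a}$, $1/2<a\le1$, fall on this side.

Boundedness is usually derived from structure beyond stability. Borkar and Meyn (2000) and Ramaswamy and Bhatnagar (2017) use a scaling limit. Vidyasagar (2023) and Teel et al. (2025) use a Lyapunov function with bounded curvature, and Kamal (2012) adapts the steps to the state. Theorem 2 below needs none of these, for globally Lipschitz differential inclusions, noise of linear growth, and sufficiently large $\lambda^*$. Theorem 4 shows that stability alone is insufficient whenever $\lambda^*$ is finite.

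As for the choice among Morse sets, attainable attractors are reached with positive probability (Benaïm, 1999; Faure and Roth, 2010). The classical nonconvergence theorems rest on linear instability, normal hyperbolicity, or a sign condition such as $\langle x,F(x)\rangle\ge0$; see Pemantle (1990), Brandière and Duflo (1996), and Raimond and Tarrès (2023). Semistable points on the line are treated by Pemantle (1991) and Karatapanis (2018). Li and Hu (2026) exhibit a nonsmooth subgradient method that converges to a "sharply repulsive" point under bounded noise, and they show that Gaussian noise prevents this. In Theorems 4–6 the field is smooth, the noise is Gaussian, and the iterates nevertheless converge to a repeller with positive probability.

Several ingredients are borrowed. Shadowing of bounded iterates of a smooth field, under rapidly decreasing steps, is due to Hirsch (1994) and Benaïm and Hirsch (1996); see (Benaïm, 1999, Section 8). Theorem 2 is a global, set-valued form of their argument. The Jacobian estimate in Section 4 follows the pattern of the proof that stable holonomies are absolutely continuous (Anosov, 1967). The counterexamples contain a heteroclinic network of the kind introduced by Guckenheimer and Holmes (1988). Noise-induced switching on such networks is studied by Armbruster et al. (2003) and Bakhtin (2011). The contributions here are the law of the shadowing solution for general dynamics, the necessity of the step size condition, and the convergence to smooth repellers.

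## 2. THE RECURSION AND ITS STEP SIZES

Consider the recursion in $\mathbb R^n$
$$x_{k+1}=x_k+h_{k+1}\widehat f_{k+1},\qquad \widehat f_{k+1}\in\widehat F(x_k,y_{k+1}),\tag{1}$$
where the random sequences are adapted to a filtration $\{\mathcal F_k\}$ and $x_0$ is square integrable. Throughout, the step sizes are deterministic and positive, with
$$\sum_k h_k=\infty,\qquad \sum_k h_k^2<\infty .$$
The mean dynamics is
$$\dot x\in F(x).\tag{2}$$
Put $\tau_k:=h_1+\dots+h_k$ and
$$\lambda^*:=\sup\Big\{\lambda\ge0:\ \sum_k h_k^2e^{2\lambda\tau_k}<\infty\Big\}.$$
Then $\lambda^*=0$ for $h_k=ck^{-a}$ with $1/2<a<1$, and $\lambda^*=1/(2c)$ for $h_k=c/k$. If $kh_k\to0$, then $\tau_k=o(\log k)$ and $\lambda^*=\infty$.

The *Gaussian scheme* of a vector field $F$ is the special case
$$x_{k+1}=x_k+h_{k+1}\big(F(x_k)+y_{k+1}\big),$$
with $y_{k+1}$ standard Gaussian and independent of $\mathcal F_k$.

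We write $\mathbb B$ for the closed unit ball, $\phi_t$ for the flow of a vector field, and $C_b^\infty$ for the smooth maps that are bounded together with each derivative. The *basin* of a compact set $M$ consists of the points whose solutions converge to $M$. A *repeller* is a compact invariant set that is asymptotically stable for $\dot x=-F(x)$. By stability in reversed time, the basin of a repeller is the repeller itself.

A *Morse set* is a member of a Morse decomposition of the global attractor (Teel et al., 2025, Section 4.2). Morse sets are compact. When a global attractor exists, every repeller is a Morse set, because it forms a Morse decomposition with its dual attractor (Conley, 1978, Chapter II).

The main result is the following. Its proof is completed in Section 6.

**Theorem 1.** For a given step size sequence, the following are equivalent. In (b)–(e), $F$ ranges over all $C_b^\infty$ vector fields in all dimensions, and $x_k$ is the Gaussian scheme of $F$ from any initial condition.

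(a) $\lambda^*=\infty$.

(b) If $F$ has a globally asymptotically stable equilibrium, then $x_k$ is almost surely bounded.

(c) If $M$ is a repeller of zero volume, then $\mathbb P(x_k\to M)=0$.

(d) If $F$ has a global attractor and $M$ is a Morse set, then $\mathbb P(x_k\to M)>0$ if and only if the basin of $M$ has positive volume.

(e) There is a random point $\xi$, with law equivalent to Lebesgue measure, such that $|x_k-\phi_{\tau_k}(\xi)|\to0$ almost surely.

Two classical facts are used. The first is from Robbins and Siegmund (1971). The second is from (Benaïm, 1999, Proposition 4.1, Theorem 5.7, Proposition 6.4).

**Lemma 1.** (i) Suppose nonnegative adapted sequences satisfy $\mathbb E[Z_{k+1}|\mathcal F_k]\le(1+\beta_k)Z_k+\beta_k'-\zeta_k$, with $\sum(\beta_k+\beta_k')<\infty$. Then, almost surely, $Z_k$ converges and $\sum\zeta_k<\infty$.

(ii) Let $F$ be smooth with linear growth. Almost surely on the event that the Gaussian scheme is bounded, its set $\Lambda$ of accumulation points is compact and invariant in both time directions. If, in addition, $\Lambda$ contains finitely many equilibria and some continuous function increases strictly along its other solutions, then $\Lambda$ is a single equilibrium.

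## 3. SHADOWING AND ALMOST SURE BOUNDEDNESS

In this section the dynamics may be set-valued and the noise is general.

**Assumption 1.** $F$ has nonempty compact convex values and is Lipschitz in the Hausdorff metric, with constant $L>0$. Almost surely,
$$f_k:=\mathbb E[\widehat f_{k+1}|\mathcal F_k]\in F(x_k),\qquad \mathbb E[|\widehat f_{k+1}|^2|\mathcal F_k]\le L^2(1+|x_k|)^2.\qquad\square$$

**Theorem 2.** Suppose Assumption 1 holds and $\lambda^*>2L$. Then, almost surely, there is a solution $v$ of (2) with $|x_k-v(\tau_k)|\to0$. In particular, if all solutions of (2) are bounded, then $x_k$ is almost surely bounded.

**Proof.** For later use, let the recursion start at an arbitrary index $p$. Put $\nu:=\|1+|x_p|\|$, where $\|\cdot\|$ is the $L^2$ norm. Fix $\lambda\in(2L,\lambda^*)$. Constants $C$ do not depend on $p$, $k$, $t$ or $x_p$.

Assumption 1 gives $\|1+|x_{k+1}|\|\le(1+Lh_{k+1})\|1+|x_k|\|$, so $\|\widehat f_{k+1}\|\le L\nu e^{L\tau_k}$. Since $\sum h_j^2e^{2\lambda\tau_j}<\infty$,
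$$\sum_{j>k}h_j^2\|\widehat f_j\|^2\le C\nu^2e^{-2(\lambda-L)\tau_{k+1}}.\tag{3}$$
Hence the martingale tails $R_k:=\sum_{j>k}h_j(\widehat f_j-f_{j-1})$ exist and tend to zero almost surely. For $t\in[\tau_k,\tau_{k+1})$ define
$$\bar x(t):=x_k,\qquad X(t):=x_k+R_k+(t-\tau_k)f_k,$$
$$\Delta(t):=|X(t)-\bar x(t)|,\qquad D(t):=L\int_t^\infty e^{L(s-t)}\Delta(s)\,ds .$$
The curve $X$ is continuous and piecewise affine, and $\operatorname{dist}(\dot X,F(X))\le L\Delta$. Since $\Delta(t)\le|R_k|+h_{k+1}|f_k|$, (3) and $\lambda>2L$ give
$$\mathbb E\Delta(t)+\mathbb ED(t)\le C\nu e^{-(\lambda-L)t}.\tag{4}$$
In particular, $e^{Lt}D(t)$ is the tail of an almost surely convergent integral, so $D(t)\to0$.

Apply Filippov's theorem (Aubin and Cellina, 1984, Section 2.4) backward from a time $T$. It yields a solution $v^T$ of (2) on $[\tau_p,T]$ with
$$|v^T(t)-X(t)|\le\int_t^Te^{L(s-t)}L\Delta(s)\,ds\le D(t).$$
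These solutions are locally bounded and locally Lipschitz, uniformly in $T$. Along a sequence $T\to\infty$ they converge to a curve $v$, which solves (2) because $F$ is continuous with compact convex values. Then
$$|x_k-v(\tau_k)|\le\Delta(\tau_k)+D(\tau_k),\tag{5}$$
and the right-hand side tends to zero since $\Delta(\tau_k)=|R_k|$. ■

## 4. THE LAW OF THE SHADOWING SOLUTION

Theorem 2 does not say which solution is followed. A priori, it could always be one that converges to a saddle. Under the next assumption it is a typical solution.

**Assumption 2.** $\widehat F$ is single-valued, measurable, and $C^1$ in $x$. The $y_k$ are identically distributed, and $y_{k+1}$ is independent of $\mathcal F_k$. There is a function $K$, with $\mathbb EK(y_1)^2\le L^2$, such that $|\widehat F(0,y)|\le K(y)$ and both $\widehat F(\cdot,y)$ and its derivative are $K(y)$-Lipschitz. □

Then $F:=\mathbb E\widehat F(\cdot,y_1)$ satisfies Assumption 1, and $\operatorname{div}F$ is bounded by $nL$ and is $nL$-Lipschitz.

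**Theorem 3.** Suppose Assumption 2 holds and $\lambda^*>2L$. Then $\phi_{-\tau_k}(x_k)$ converges in probability to a random point $\xi$, and $|x_k-\phi_{\tau_k}(\xi)|\to0$ almost surely. Moreover:

(i) If $x_p$ has a density for infinitely many $p$, then $\xi$ has a density.

(ii) If $x_p$ has an almost everywhere positive density for infinitely many $p$, and $\lambda^*>(4n+2)L$, then the law of $\xi$ is equivalent to Lebesgue measure.

The density hypotheses hold for every Gaussian scheme. The hypothesis of (i) also holds for discrete noise, provided that $x_0$ has a density and $h_kK(y_k)<1$ for all $k$.

**Proof.** *Step 1: the limit maps.* Fix $\lambda\in(2L,\lambda^*)$. Put $T_j(x):=x+h_j\widehat F(x,y_j)$ and
$$\Psi_{p,k}:=\phi_{\tau_p-\tau_k}\circ T_k\circ\dots\circ T_{p+1}.$$
Start the recursion from $x_p=x$ and use the notation of the preceding proof. By (5),
$$|\Psi_{p,k}(x)-v(\tau_p)|\le e^{L\tau_k}\big(\Delta(\tau_k)+D(\tau_k)\big).$$
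By (4), the right-hand side has mean $O(e^{-(\lambda-2L)\tau_k})$. So $\Psi_{p,k}(x)$ converges to $\Psi_p(x):=v(\tau_p)$ in mean. It also converges almost surely along a deterministic subsequence independent of $x$, which makes $\Psi_p$ jointly measurable.

The same argument from $x_0$ gives $\xi$ and the first assertion. Furthermore $\phi_{\tau_p}(\xi)=\Psi_p(x_p)$ almost surely, and $\Psi_p$ depends only on the $y_j$ with $j>p$.

Let $v_k(t):=\phi_{t-\tau_k}(x_k)$ for $\tau_p\le t\le\tau_k$. Gronwall's inequality gives $|v_k(t)-X(t)|\le e^{L(\tau_k-t)}\Delta(\tau_k)+D(t)$. By (4),
$$\mathbb E|v_k(t)-\bar x(t)|\le C(1+|x|)e^{-(\lambda-L)t}.\tag{6}$$

*Step 2: Jacobians.* Let $E_p$ be the event that $h_jK(y_j)\le1/2$ for all $j>p$. By Chebyshev's inequality,
$$\mathbb P(E_p^c)\le4L^2\sum_{j>p}h_j^2\le Ce^{-2\lambda\tau_p}.$$
On $E_p$, each $\Psi_{p,k}$ is an orientation-preserving diffeomorphism of $\mathbb R^n$. For a matrix $A$ of norm at most $1/2$, we have $|\log\det(I+A)-\operatorname{tr}A|\le n|A|^2$. Together with Liouville's formula, this shows that on $E_p$
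$$\begin{aligned}\log\det\Psi_{p,k}'(x)={}&\sum_{j=p}^{k-1}h_{j+1}\big[\operatorname{div}\widehat F(x_j,y_{j+1})-\operatorname{div}F(x_j)\big]\\&+\int_{\tau_p}^{\tau_k}\big[\operatorname{div}F(\bar x(t))-\operatorname{div}F(v_k(t))\big]dt+O\Big(\sum_{j>p}h_j^2K(y_j)^2\Big).\end{aligned}$$
The first term is a martingale with $L^2$ norm at most $Ce^{-\lambda\tau_p}$. The second is controlled by (6), and the third has mean at most $Ce^{-2\lambda\tau_p}$. Using also (6) at $t=\tau_p$, we obtain, with $\varepsilon_p:=Ce^{-(\lambda-L)\tau_p}$,
$$\mathbb E|\Psi_{p,k}(x)-x|+\mathbb E\big[1_{E_p}|\log\det\Psi'_{p,k}(x)|\big]\le(1+|x|)\varepsilon_p.\tag{7}$$

Let $B=\rho\mathbb B$ with $\rho\ge1$, let $\eta>0$, and let $O$ be open. On $E_p$, the points that $\Psi_{p,k}$ maps into $O$ with Jacobian at least $e^{-\eta}$ have volume at most $e^\eta\operatorname{vol}O$. Use (7) and Markov's inequality for the other points, and let $k\to\infty$ using Fatou's lemma. This gives
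$$\int_B\mathbb P\big(E_p,\ \Psi_p(x)\in O\big)\,dx\le e^\eta\operatorname{vol}O+\frac{2\rho\varepsilon_p}{\eta}\operatorname{vol}B.\tag{8}$$
By outer regularity, (8) holds for all Borel sets $O$.

*Step 3: proof of (i).* Let $A$ have zero volume. Apply (8) to the null set $O=\phi_{\tau_p}(A)$, and let $\eta\to\infty$ and then $\rho\to\infty$. Thus $\mathbb P(E_p,\Psi_p(x)\in O)=0$ for almost every $x$. If $x_p$ has a density, independence gives $\mathbb P(\xi\in A)\le\mathbb P(E_p^c)$. This bound tends to zero.

*Step 4: proof of (ii).* Take $\lambda>(4n+2)L$. Suppose that $A$ is bounded, $\operatorname{vol}A>0$, and $\mathbb P(\xi\in A)=0$. The set $A_p:=\phi_{\tau_p}(A)$ has volume at least $e^{-nL\tau_p}\operatorname{vol}A$. It lies in $B=\rho\mathbb B$, where $\rho:=(1+\sup_A|x|)e^{L\tau_p}$.

If $x_p$ has a positive density, then $\mathbb P(\Psi_p(x)\in A_p)=0$ for almost every $x$. By (7), $\mathbb P(\Psi_p(x)\notin e^\eta B)\le2\varepsilon_p/\eta$ for $x\in B$. So, for $O=e^\eta B\setminus A_p$, the left side of (8) is at least $(1-\mathbb P(E_p^c)-2\varepsilon_p/\eta)\operatorname{vol}B$. Rearranging,
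$$\frac{\operatorname{vol}A_p}{\operatorname{vol}B}\le e^{(n+1)\eta}-1+\mathbb P(E_p^c)+\frac{4\rho\varepsilon_p}{\eta}.$$
For $\eta=e^{-(\lambda-2L)\tau_p/2}$, the right side is $O(\eta)$. The left side is at least a positive constant times $e^{-2nL\tau_p}$. Since $(\lambda-2L)/2>2nL$, this is impossible for large $p$. ■

## 5. A HETEROCLINIC NETWORK WITH MEMORY

We now build a function $g\ge0$ whose integral is uniformly bounded along solutions, but whose weighted sum along the iterates diverges.

### 5.1 Perturbations that Gaussian noise hides

A *tail event* is a Borel set of sequences in which membership is unaffected by changing finitely many terms.

**Lemma 2.** Let $F,F'$ be continuous vector fields and let $E$ be a tail event. Suppose that, with positive probability, the Gaussian scheme of $F$ started at some index $p$ lies in $E$ and satisfies $\sum|F'(x_k)-F(x_k)|^2<\infty$. Then the Gaussian scheme of $F'$ lies in $E$ with positive probability, from every initial condition $x_0$.

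**Proof.** Choose $b$ such that, with positive probability, $E$ occurs and the sum is at most $b$. Let $d_k:=F'(x_k)-F(x_k)$ if the partial sum through index $k$ is at most $b$, and $d_k:=0$ otherwise. The martingale
$$\exp\sum_{p\le j<k}\big(\langle d_j,y_{j+1}\rangle-|d_j|^2/2\big)$$
is bounded in $L^2$ and has a positive limit. That limit defines an equivalent probability under which the $y_{k+1}-d_k$ are independent standard Gaussians. On the chosen event, $x_k$ coincides with the scheme of $F'$ driven by these variables. So that scheme, started at $p$, lies in $E$ with positive probability.

Its conditional probability of $E$ given $x_{p+1}=x$ is therefore positive on a set of positive volume. From any initial condition, $x_{p+1}$ has a positive density. ■

Fix a smooth nondecreasing $\chi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. A *flat weight* is an even $C_b^\infty$ function $b:\mathbb R\to[0,1]$ that is positive off $0$ and vanishes at $0$ with all derivatives.

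**Lemma 3.** (i) Given positive numbers $s_k\to0$ and $\epsilon_k$, there is a flat weight with $b(r)\le\epsilon_k$ whenever $|r|\le s_k$.

(ii) If random numbers $r_k$ tend to zero on an event of positive probability, there is a flat weight with $\sum b(r_k)^2<\infty$ on a subevent of positive probability.

**Proof.** For (i), take $b(r)=\sum_{j\ge1}2^{-j}\delta_j\chi(r^2-j^{-2})$. Here $\delta_j$ is the minimum of $1$ and the finitely many $\epsilon_k$ with $s_k>1/j$. For (ii), Egorov's theorem gives deterministic $s_k\to0$ that bound $|r_k|$ on a subevent of positive probability. Apply (i) with $\epsilon_k=2^{-k}$. ■

### 5.2 The vector field

Write $z=(u,m)\in\mathbb R^3\times\mathbb R^3$, with indices modulo 3. Define
$$Q:=\sum_iu_i^2u_{i+1}^2,\qquad c_i:=1-|u|^2+u_{i-1}^2-2u_{i+1}^2+Q,$$
$$a_i^\pm:=\chi(\pm u_i-\tfrac12)\,\chi(1\mp m_i),\qquad \zeta:=\chi(16-|z|^2).$$
Let $G$ be the vector field
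$$\dot u_i=\zeta c_iu_i,\qquad \dot m_i=\zeta(a_i^+-a_i^-),$$
and let $g:=\zeta\sum_i(a_i^++a_i^-)$. Both $G$ and $g$ are smooth and supported in $4\mathbb B$, and $g=\sum_i|\dot m_i|$.

Along a solution, no $u_i$ changes sign, so each $m_i$ is monotone. Hence, for any continuous speed $\alpha(t)\ge0$ and any time interval,
$$\dot z=\alpha(t)G(z)\quad\Longrightarrow\quad\int\alpha(t)g(z(t))\,dt\le24.\tag{9}$$

Let $\Gamma:=\{|u|=1,\ u_1u_2u_3=0\}$. Direct computation gives
$$\sum_ic_iu_i^2=(1-|u|^2)(|u|^2-Q),\qquad \sum_ic_i=3-4|u|^2+3Q,$$
and $Q\le1/4$ on $\Gamma$. Put
$$W_0:=(1-|u|^2)^2+(u_1u_2u_3)^2,\qquad W:=W_0+\sum_i\chi(m_i^2-1).$$
For a small $\delta>0$, the set $N:=\{W\le\delta\}$ is compact, and on it $\zeta=1$ and
$$\sum_ic_i\le-\tfrac18,\qquad\langle\nabla W_0,G\rangle\le-\tfrac14W_0,\qquad\langle\nabla W,G\rangle\le0.\tag{10}$$
The last inequality uses that $m_i\dot m_i\le0$ when $|m_i|\ge1$. Thus $V:=\chi(W/\delta)$ is smooth, equals $1$ outside $N$, and satisfies $\langle\nabla V,G\rangle\le0$ everywhere.

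On the circle $\Gamma\cap\{u_{i-1}=0\}$ we have $c_{i+1}=u_i^2+Q$. So the $u$-dynamics on $\Gamma$ consists of the six equilibria $\pm e_i$ and of arcs from $\pm e_i$ to $\pm e_{i+1}$, along which $u_{i+1}^2$ increases strictly. In particular,
$$\text{an orbit in }\Gamma\text{ on which }\pm u_i>0\text{ has }\pm e_i\text{ in its closure.}\tag{11}$$

### 5.3 Switching

Write $x=(r,w)\in\mathbb R\times\mathbb R^6$. We embed $G$ in $\mathbb R^7$ in two ways.

- *Cylinder.* Here $z:=w$, $\alpha$ is a positive constant, and $F(x):=(0,\alpha G(z))$.
- *Cone.* Here $\alpha$ is a flat weight. For $r>0$, put $z:=w/r$ and $F(x):=\alpha(r)\big[(0,rG(z))-g(z)x\big]$. For $r\le0$, put $F:=0$.

The cone field is smooth, since it is supported in $\{|w|\le4r\}$ and $\alpha$ is flat. In both cases $\dot z=\alpha G(z)$. For $i=1,2,3$, the $w_i$-component of $F$ is $\gamma_i(x)w_i$ with $\gamma_i$ bounded. When $z\in N$, $\gamma_i$ equals $\alpha c_i$ on the cylinder and $\alpha(c_i-g)$ on the cone.

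**Lemma 4.** For the Gaussian scheme of either field, started at any index, the probability that all of the following hold is zero:

1. $r_k\to r_\infty$, where $\alpha(r_\infty)>24\lambda^*$ and, for the cone, $r_\infty>0$;
2. $z_k\in N$ for all large $k$;
3. $\sum h_{k+1}g(z_k)<\infty$.

**Proof.** We argue almost surely on this event. The iterates are then bounded. Let $\Lambda$ be their set of accumulation points.

*Step 1: the memory converges.* The drift of the last three coordinates of $w_k$ is $O(g(z_k))$, and $\sum h_ky_k$ converges. By conditions 1 and 3, $m_k$ converges to some $m_\infty$. Since $\Lambda$ is invariant and $m$ is constant on it, $g=0$ on $\Lambda$. Also $W_0=0$ on $\Lambda$, since otherwise (10) would make $W_0$ unbounded along a backward solution in $\Lambda$. Thus $\Lambda$ may be identified with a compact invariant subset of $\Gamma$.

*Step 2: no convergence to a saddle.* We have
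$$w_{i,k+1}=(1+h_{k+1}\gamma_i(x_k))w_{i,k}+h_{k+1}y_{i,k+1}.\tag{12}$$
If $u_k\to\pm e_{i-1}$, then $w_{i,k}\to0$ and $\gamma_i(x_k)\to\alpha(r_\infty)>0$. To exclude this, fix indices $q<l$ and $\epsilon>0$. The function
$$\pi_k(s):=\mathbb P\Big(\Big|s+\sum_{k<j\le l}h_jy_{i,j}\Big|\le\epsilon\Big)$$
is even and nonincreasing in $|s|$. Multiply $\pi_k(w_{i,k})$ by the indicator that $\gamma_i(x_j)\ge0$ for $q\le j<k$. By (12), the product is a supermartingale for $q\le k\le l$. Therefore
$$\mathbb P\big(\gamma_i(x_j)\ge0\ \ \forall j\ge q,\ \ |w_{i,l}|\le\epsilon\big)\le\max\pi_q\le\epsilon/h_{q+1}.$$
Letting $l\to\infty$ and then $\epsilon\to0$ shows that $\Lambda$ is not a single equilibrium.

It follows that, for each $i$, $|u_{i,k}|>1/2$ infinitely often. Otherwise $\Lambda$ misses $\pm e_i$, and by (11) it lies in the circle $\{u_i=0\}$. Lemma 1(ii) would then make it a single equilibrium.

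*Step 3: the noise reaches an invariant plane.* Take $p$ so large that $h_k\sup|\gamma_i|<1$ for all $k>p$ and all $i$. Put
$$\Pi_{i,k}:=\prod_{j=p}^{k-1}\big(1+h_{j+1}\gamma_i(x_j)\big)>0 .$$
Realize the $y_k$ as the unit-time increments of a Brownian motion $B$. For $t\in[k,k+1]$ define
$$M_i(t):=\frac{w_{i,k}}{\Pi_{i,k}}+\frac{h_{k+1}}{\Pi_{i,k+1}}\big(B_i(t)-B_i(k)\big).$$
The factor $\Pi_{i,k+1}$ is known at time $k$. By (12), $M_i$ is a continuous local martingale, with total quadratic variation $\sum_{k>p}h_k^2\Pi_{i,k}^{-2}$.

Choose $\lambda$ between $\lambda^*$ and $\alpha(r_\infty)/24$. By (10), $\sum_i\gamma_i(x_k)\le-3\lambda$ for large $k$. Hence $\prod_i\Pi_{i,k}=O(e^{-3\lambda\tau_k})$, and $\max_i\Pi_{i,k}^{-2}$ is at least a positive multiple of $e^{2\lambda\tau_k}$. Since $\lambda>\lambda^*$, some $M_i$ has infinite quadratic variation. It is then unbounded above and below (Revuz and Yor, 1999, Section V.1), so it has arbitrarily large zeros.

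*Step 4: both signs recur.* Let $D_i:=\{|u_i|\le1/2\}$, with $r>0$ also required for the cone. On $D_i$, the field commutes with the reflection $w_i\mapsto-w_i$, because $a_i^\pm=0$ there.

Let $\sigma$ be a stopping time with $M_i(\sigma)=0$. Negating the increments of $B_i$ after $\sigma$ preserves the conditional law of $B$. It reflects all later iterates, up to and including the first one outside $D_i$. So, conditionally on the past at $\sigma$, the probability that this iterate exists and has $u_i>1/2$ is at most $1/2$. The same bound holds for $u_i<-1/2$.

Starting from any fixed time, wait alternately for a zero of $M_i$ and for an iterate outside $D_i$. The probability that the first $j$ exits all have a prescribed sign is at most $2^{-j}$. For the index $i$ from Step 3, Step 2 shows that there are infinitely many exits. Hence both $u_{i,k}>1/2$ and $u_{i,k}<-1/2$ occur infinitely often.

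By (11), $\Lambda$ contains $e_i$ and $-e_i$. The vanishing of $g$ at the first point forces $m_{\infty,i}\ge1$. Its vanishing at the second forces $m_{\infty,i}\le-1$. This is a contradiction. ■

## 6. DIVERGENCE AND CONVERGENCE TO REPELLERS

Repellers will be recognized as follows. Suppose that a positive quantity $\varrho$ satisfies, along solutions,
$$\tfrac{d}{dt}\log\varrho=\beta-\gamma .\tag{13}$$
Suppose that $\gamma\ge0$ has integral at most $C$ over every time interval. Suppose also that $\beta\ge0$ is bounded away from zero while $\varrho$ stays in any compact subset of $(0,\infty)$. Then $\varrho(t)\le e^C\varrho(0)$ for $t\le0$, and $\varrho(t)\to0$ as $t\to-\infty$. Indeed, $\log\varrho(t)$ has a limit in $[-\infty,\infty)$. A finite limit would force $\int\beta=\infty$, and hence the limit $-\infty$.

### 6.1 Necessity of the step size condition

**Theorem 4.** Suppose $\lambda^*<\infty$. There are $C_b^\infty$ vector fields $F_1,F_2$ on $\mathbb R^7$ with the following properties, for every initial condition.

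(i) The origin is globally asymptotically stable for $F_1$, and the Gaussian scheme of $F_1$ satisfies $\mathbb P(|x_k|\to\infty)>0$.

(ii) $F_2$ has a global attractor and a repeller $M$ of zero volume, and the Gaussian scheme of $F_2$ satisfies $\mathbb P(x_k\to M)>0$.

**Proof.** Use the cylinder with $\alpha>24\lambda^*$. Since $V$ has a bounded Hessian and $\langle\nabla V,G\rangle\le0$,
$$\mathbb E[V(z_{k+1})|\mathcal F_k]\le V(z_k)+Ch_{k+1}^2 .$$
Start at a large index $p$ from a zero of $V$. By optional stopping, the probability of ever leaving $N$ is at most $C\sum_{j>p}h_j^2<1$. Condition 1 of Lemma 4 holds almost surely. So, with positive probability,
$$z_k\in N\ \text{ for all large }k\qquad\text{and}\qquad\sum h_{k+1}g(z_k)=\infty.\tag{14}$$
Since $z_k$ evolves autonomously, this remains true if the $r$-component of the field is changed.

(i) For the field $(g(z),\alpha G(z))$, (14) gives $r_k\to\infty$. Apply Lemma 3(ii) to $1/(1+r_k^2)$, and put $\tilde b(r):=b(1/(1+r^2))\tanh r$. Define $F_1$ by
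$$\dot r=\chi(r-2)g(z)-\tilde b(r),\qquad \dot z=\chi(r-2)\alpha G(z)-\frac{\chi(1-r)\,z}{\sqrt{1+|z|^2}} .$$
For $r\ge3$ the two fields differ only by $\tilde b$. Lemma 2 gives divergence with positive probability.

While a solution of $F_1$ has $r>2$, (9) bounds the total increase of $r$ by $24/\alpha$. So $\tilde b(r)$ stays bounded away from zero, and the solution reaches $\{r\le2\}$ in finite time. That half-space is forward invariant. On it, $|r|$ and $|z|$ are nonincreasing and tend to zero. Hence the origin is globally asymptotically stable.

(ii) For the field $(-g(z)\tanh r,\ \alpha G(z))$,
$$\mathbb E[r_{k+1}^2|\mathcal F_k]\le r_k^2-2h_{k+1}g(z_k)\,r_k\tanh r_k+Ch_{k+1}^2.$$
By Lemma 1(i), $r_k\to0$ on (14). Apply Lemma 3(ii) to $r_k$, and define $\widetilde F$ by
$$\dot r=(b(r)-g(z))\tanh r,\qquad\dot z=\alpha G(z)+\chi(|z|^2-16)z.$$
The disc $M:=\{r=0,\ |z|\le4\}$ is invariant. In reversed time, $|z|$ decreases to $4$ if it starts above $4$. Also, $\varrho=|\sinh r|$ satisfies (13) with $\beta=b(r)$ and $\gamma=g(z)$, by (9). So $M$ is a repeller. Finally put
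$$F_2:=(1-\theta)\widetilde F-\theta\,\frac{x}{\sqrt{1+|x|^2}},\qquad\theta:=\chi(|x|^2-36).\tag{15}$$
This field is in $C_b^\infty$ and agrees with $\widetilde F$ near $M$. It points inward outside a ball, so it has a global attractor. Lemma 2 gives $\mathbb P(x_k\to M)>0$. ■

**Proof (of Theorem 1).** The Gaussian scheme of a $C_b^\infty$ field satisfies Assumption 2, so Theorem 3 gives (a)⇒(e).

Assume (e). Then (b) is immediate. Since $F$ is bounded and $h_k\to0$, the iterates converge to a compact set exactly when $\xi$ lies in its basin, up to a null event. This gives (c) and (d).

If (a) fails, then Theorem 4(i) contradicts (b), and Theorem 4(ii) contradicts both (c) and (d). ■

These universal guarantees are incompatible with a polynomial rate of convergence.

**Corollary 1.** If a step size sequence has any of the properties in Theorem 1, then the Gaussian scheme of $F(x)=-x$ satisfies $k^\epsilon|x_k|\to\infty$ in probability, for every $\epsilon>0$.

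**Proof.** For every $\lambda>0$, the Cauchy–Schwarz inequality gives
$$(e^{\lambda\tau_k}-1)/\lambda\le\sum_{j\le k}h_je^{\lambda\tau_j}=O(\sqrt k).$$
Hence $\tau_k=o(\log k)$. By Theorem 3, $e^{\tau_k}x_k$ converges in probability to an almost surely nonzero limit. ■

### 6.2 Repelling equilibria

When $\lambda^*=0$, as for $h_k=k^{-a}$ with $1/2<a<1$, the repeller can be a single point.

**Theorem 5.** If $\lambda^*=0$, there is a $C_b^\infty$ vector field on $\mathbb R^7$ for which the origin is a repeller and whose Gaussian scheme satisfies $\mathbb P(x_k\to0)>0$ from every initial condition.

**Proof.** Let $R_k$ be the $r$-component of $\sum_{j>k}h_jy_j$. Using Egorov's theorem, choose $\rho_k$ strictly decreasing to zero so slowly that
$$\sum h_{k+1}^2/\rho_k^2<\infty,\qquad\mathbb P(|R_k|\le\rho_k\ \ \forall k)\ge\tfrac34.$$
By Lemma 3(i), choose a flat weight $\alpha$ such that
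$$h_{k+1}\alpha(r)\,r\max g\le2(\rho_k-\rho_{k+1})\quad\text{for }0<r\le5\rho_k.\tag{16}$$
Let $F$ be the corresponding cone field. Start its scheme with $r_p=1$ and $V(z_p)=0$. Take $p$ so large that $3\rho_p\le1$ and $h_k\max g\le1/4$ for $k>p$.

The sequence $\tilde r_k:=r_k+R_k$ obeys, while $r_k>0$,
$$\tilde r_{k+1}=\tilde r_k-h_{k+1}\alpha(r_k)r_kg(z_k).\tag{17}$$
On the event that $|R_k|\le\rho_k$ for all $k$, we claim that $\tilde r_k\ge2\rho_k$ for all $k\ge p$. This holds at $p$. If $2\rho_k\le\tilde r_k\le4\rho_k$, it propagates by (16). If $\tilde r_k>4\rho_k$, then $r_k\le2\tilde r_k$, so $\tilde r_{k+1}\ge\tilde r_k/2$. This proves the claim. Hence $r_k\ge\rho_k$ for all $k\ge p$, with probability at least $3/4$.

Put $U(x):=V(w/r)$ for $r>0$ and $U:=1$ otherwise. This function is bounded, homogeneous of degree zero, and smooth off the origin. Therefore, for all $x\ne0$ and all $\eta$,
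$$U(x+\eta)\le U(x)+\langle\nabla U(x),\eta\rangle+C|\eta|^2/|x|^2 .$$
Also $\langle\nabla U,F\rangle\le0$ and $|F(x)|\le C|x|$. So, while $r_k\ge\rho_k$,
$$\mathbb E[U(x_{k+1})|\mathcal F_k]\le U(x_k)+Ch_{k+1}^2/\rho_k^2.$$
Stop when $r_k<\rho_k$ or $U(x_k)=1$. For large $p$, the probability of stopping with $U=1$ is at most $1/4$. Thus, with probability at least $1/2$, we have $r_k>0$ and $z_k\in N$ forever.

On that event, (17) shows that $r_k$ converges and that $\sum h_{k+1}\alpha(r_k)r_kg(z_k)<\infty$. A positive limit would give all three conditions of Lemma 4, because $\lambda^*=0$. So $r_k\to0$, and hence $x_k\to0$.

Apply Lemma 3(ii) to $|x_k|$ and put $\widetilde F:=F+b(|x|)x$. The added term does not change $\dot z$. On the invariant cone $\{r>0,\ |w|\le4r\}$, where $r\le|x|\le5r$, (13) holds with $\varrho=r$, $\beta=b(|x|)$ and $\gamma=\alpha g$, by (9). Outside that cone it holds with $\varrho=|x|$ and $\gamma=0$. So the origin is a repeller. Modify $\widetilde F$ as in (15) and apply Lemma 2. ■

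The phenomenon does not require flat functions or high dimension. Write $x=(s,d)\in\mathbb R^2$ and $Jx:=(-d,s)$.

**Theorem 6.** Let $h_k=k^{-a}$ with $1/2<a<3/4$. For every sufficiently large integer $q$, the origin is a repeller of
$$F(x)=d^2(Jx-x)+|x|^{2q}x,$$
and the Gaussian scheme of $F$ satisfies $\mathbb P(x_k\to0)>0$ from every initial condition. For $a=3/5$, one can take $q=5$.

**Proof.** The line $d=0$ is invariant, and the polar angle has derivative $d^2$. Hence $\int d^2\,dt\le\pi$ along solutions. Since $\frac{d}{dt}\log|x|=|x|^{2q}-d^2$, the origin is a repeller by (13).

By Lemma 2, it suffices to show that the scheme of $P(x):=d^2(Jx-x)$ converges to zero at a polynomial rate with positive probability.

Choose $\beta\in(0,1/3)$ with $a(2-2\beta)<1$. At step $k$ write
$$h=h_{k+1},\qquad\ell=h^\beta,\qquad\mu=h^2/\ell^2,\qquad\rho=h/\ell^3.$$
Then $\mu\le h$ and $k\mu\to\infty$. The function $\psi(t):=\arctan(t-1)$ satisfies
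$$t^2\psi'(t)+\tfrac12\psi''(t)=\frac{t^2(t-1)^2+t^2-t+1}{(1+(t-1)^2)^2}\ge c_0>0.$$
With $s_+:=\max\{s,0\}$, define
$$Z_k(x):=s_+^2\,\psi(d/\ell),\qquad V_k(x):=|x|^2-\epsilon\big(Z_k(x)+Z_k(-x)\big).$$

Let $|x|\le1$, let $x'=(s',d')$ be the next iterate, and put $t=d/\ell$. The functions $t\psi'$, $\psi''$ and $\psi'''$ are bounded, so Taylor expansion gives
$$\mathbb E|x'|^2=|x|^2-2hd^2|x|^2+O(h^2),\tag{18}$$
$$\mathbb E(s')_+^2=s_+^2+O(hd^2|x|^2+h^2),$$
$$\mathbb E\psi(d'/\ell)=\psi(t)+\mu\Big[\frac s\rho\,t^2\psi'(t)+\tfrac12\psi''(t)\Big]+O(hd^2+\mu^{3/2}).$$
The bracket is at least $c_0$ for $s\ge\rho$, and it is bounded below for $s\ge0$. Since $s'$ and $d'$ are independent, for large $k$ we get
$$\mathbb EZ_k(x')\ge Z_k(x)+\tfrac12c_0\mu s_+^2-C\big(hd^2|x|^2+\mu\rho^2+h^2\big).$$
The same estimate applies at $-x$, because $P$ is odd. Fix $\epsilon$ so small that $2\epsilon C\le1$ and $|x|^2/2\le V_k\le2|x|^2$. Using (18) and $hd^4\ge2\mu d^2-\mu^2/h$, we obtain, for some $c>0$,
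$$\mathbb EV_k(x')\le(1-c\mu)V_k(x)+C\mu\big(\rho^2+\ell^2+\mu/h\big).$$
The last parenthesis is $O(k^{-\nu})$, where
$$\nu:=\min\{2a(1-3\beta),\ 2a\beta,\ a(1-2\beta),\ 2a-1\}>0.$$
Also $V_{k+1}\le(1+C/k)V_k$, because $t\psi'$ is bounded.

Start from the origin at a large index $p$, and let $\sigma$ be the first exit time from $\mathbb B$. By (18), $\mathbb P(\sigma<\infty)\le C\sum_{j>p}h_j^2<1$. The numbers $v_k:=\mathbb E[V_k(x_k)1_{\sigma>k}]$ satisfy
$$v_{k+1}\le(1-c\mu/2)v_k+C\mu k^{-\nu}.$$
Since $k\mu\to\infty$, induction gives $v_k=O(k^{-\nu})$.

By (18), $Y_k:=(|x_k|^2+C\sum_{j>k}h_j^2)1_{\sigma>k}$ is a nonnegative supermartingale, and $\mathbb EY_k=O(k^{-\nu})$. The maximal inequality gives
$$\mathbb P\Big(\sup_{j\ge k}Y_j\ge k^{-\nu/2}\Big)=O(k^{-\nu/2}).$$
By the Borel–Cantelli lemma along $k=2^i$, we have $|x_k|^2=O(k^{-\nu/2})$ almost surely on $\{\sigma=\infty\}$. Lemma 2 applies as soon as $(2q+1)\nu>2$. For $a=3/5$, the choice $\beta=1/4$ gives $\nu=1/5$. ■

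### 6.3 Without the Lipschitz condition

Teel et al. (2025) assume only that $F$ is outer semicontinuous and locally bounded, with nonempty convex values. In that generality, no step size sequence gives (b) or (c) of Theorem 1.

**Proposition 1.** For every step size sequence there are continuous planar fields $F^\pm$, smooth off the origin and satisfying $|F^\pm(x)|\le3|x|$, with the following properties. The origin is globally asymptotically stable for $F^+$, whose Gaussian scheme diverges with positive probability. It is a repeller for $F^-$, whose Gaussian scheme converges to it with positive probability.

**Proof.** The scheme of $Jx-x$ tends to zero almost surely, by Lemma 1(i) applied to $|x_k|^2$. The scheme of $Jx+x$ diverges almost surely. Indeed, in complex notation, $x_k/\prod_{j\le k}(1+(1+i)h_j)$ converges to a limit that has a density, and the product tends to infinity in modulus.

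Let $S$ be an open ray from the origin. In either case, each compact segment of $S$ is almost surely at positive distance from $\{x_k:k\ge1\}$. Cover $S$ by countably many such segments, and thicken each so slightly that the hitting probabilities sum to less than one. This gives an open set $O\supset S$ that the iterates miss with positive probability.

Take a smooth $\theta:\mathbb R^2\setminus\{0\}\to[0,1]$ that vanishes on $S$ and equals $1$ outside $O$. With flat weights $b^\pm$ from Lemma 3(ii), put $F^\pm(0):=0$ and
$$F^+:=\theta\,(Jx+x)-b^+\Big(\frac1{1+|x|^2}\Big)x,\qquad F^-:=\theta\,(Jx-x)+b^-(|x|)\,x .$$
Lemma 2 gives the assertions about the schemes. Solutions cannot cross $S$, and their polar angle has derivative $\theta$, so $\int\theta\,dt\le2\pi$. Hence (13) applies to $F^-$ and to $-F^+$, with $\varrho=|x|$ and $\gamma=\theta$. ■
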